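# CONE-CONVEX PROGRAMMING: SPARSE MULTIPLIERS AND A HELLY THEOREM FOR MATRIX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Borwein and Wolkowicz proved that a feasible convex program with a continuous objective, a polyhedral domain and an affine cone constraint of finite dimensional range has a Lagrange multiplier in the polar of its minimal cone. We determine which smaller convex cones can replace this polar for all programs with a given minimal cone. For the semidefinite cone we prove more. If the image of the domain has dimension $d$, then the constraint can be compressed to order at most $d+1$ without changing the optimal value, and the compressed program has a multiplier with at most $\sqrt{2d}$ negative eigenvalues. We give the exact form of both bounds. The main tool is a Helly theorem for concave matrix functions which needs neither compactness nor a constraint qualification.

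## 1. INTRODUCTION

We study the convex program

$$(P_g)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\},$$

in which $S\subset R^m$ is a convex cone, $g$ is $S$-convex, and $p$ and $\Omega$ are convex. Our main concern is the case

$$(P_A)\qquad \mu=\inf\{p(x): Ax\in -S,\ x\in\Omega\},$$

in which $A$ is affine and $\Omega$ is polyhedral. Let $F$ be the feasible set of $(P_A)$, assumed nonempty, and put

$$d=\dim A(\Omega),\qquad f=\dim A(F),\qquad \tau(k)=\max\{r\in\{0,1,\dots\}: r(r+1)/2\le k\}.$$

Thus $d$ is at most the number of variables. In semidefinite programming, where $S$ is the cone of real positive semidefinite matrices of order $n$, the number $d$ can be far smaller than $n$.

Borwein and Wolkowicz (1981, Theorem 3) showed that $(P_A)$ always has a multiplier in $(S^f)^+$, the polar of the smallest face of $S$ containing $-A(F)$. This polar can be all of $R^m$. Their Theorem 4 gives conditions for using a smaller cone. Related reductions appear in Tunçel and Wolkowicz (2012) and, for cones with polyhedral parts, in Lourenço et al. (2018). The exact duals of Ramana (1997), Pataki (2013), Liu and Pataki (2018) and Hu (2026) certify such multipliers by auxiliary conic systems, whose size grows with the cone. Scott (2025) extends the reduction to sums of convex functions.

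Under Slater's condition, much smaller multipliers are available. A semidefinite program then has a positive semidefinite multiplier of rank at most $\tau(d)$; see Barvinok (1995) and Pataki (1998). Restricting the constraint to the range of that multiplier preserves the optimal value. The Helly reductions for semi-infinite programs in Levin (1969) and Borwein (1981) also use compactness or regularity. Without such assumptions, finitely many scalar constraints need not suffice. For example,

$$Z(x)=\begin{pmatrix}x&1\\1&0\end{pmatrix}$$

is never positive semidefinite, although any finitely many inequalities $v^tZ(x)v\ge0$ hold for large $x$. For degenerate systems, Lourenço et al. (2016) and Liu and Pataki (2018) bound the number of essential variables or equations in terms of $n$. We bound $n$ in terms of the number of variables.

We prove the following, with no constraint qualification.

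1. For any convex cone $S$ and face $G$, we characterize the convex subcones of $G^+$ that contain a multiplier for every $(P_A)$ with $S^f=G$ (Theorem 2).

2. If $S$ is closed with nonempty interior, a multiplier can be assembled from two faces of dimensions at most $f$ and $d-f$ (Theorem 3). For the semidefinite cone it has at most $\tau(d-f)$ negative and $\tau(f)+\tau(d-f)$ positive eigenvalues.

3. A concave matrix inequality on a convex set of dimension $d$ is solvable if its restriction to each subspace of dimension at most $d+1$ is solvable (Theorem 4).

4. For the semidefinite cone, the multiplier of Borwein and Wolkowicz can be taken from a compressed program with the same optimal value and of order at most
$$\kappa(d,f)=\begin{cases}\tau(d),& f=d,\\ d-f+\tau(f)+1,& f<d.\end{cases}\tag{1}$$
This is our main result (Theorem 5). Note that $\kappa(d,f)\le d+1$.

The eigenvalue bounds and the bound (1) are best possible for every pair $0\le f\le d$, and the number $d+1$ in Theorem 4 is best possible for every $d$. The case $f=d$ is the bound of Barvinok and Pataki. To our knowledge, the cases $f<d$ and Theorem 4 are new. The compression results concern the semidefinite cone only. They assert existence and do not supply an algorithm. Section 5 applies them to stability and to Farkas' lemma.

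## 2. PRELIMINARIES

In $(P_A)$ we always assume that $X$ is a real locally convex space, $p:X\to R$ is convex and continuous on $X$, and $A:X\to R^m$ is affine and continuous. The set $\Omega$ is a finite intersection of closed half-spaces, and $F\ne\emptyset$. All cones contain $0$. We write $\lambda y$ for the inner product and

$$K^+=\{\lambda:\lambda y\ge0\text{ for all }y\in K\}.$$

A convex subcone $G$ of $S$ is a *face* if $s,s'\in S$ and $s+s'\in G$ imply $s,s'\in G$. In that case $S\cap(G-G)=G$. For $(P_A)$ we use the notation

$$G=S^f,\qquad E=G-G,\qquad P=-A(\Omega).$$

The set $P$ is a polyhedron of dimension $d$, and $P\cap S=P\cap G$ has dimension $f$.

**Definition 1:** A *multiplier* for $(P_A)$ is a vector $\lambda\in(S^f)^+$ such that

$$\mu=\inf\{p(x)+\lambda Ax:x\in\Omega\}.\tag{2}$$

Since $\lambda Ax\le0$ on $F$, (2) holds as soon as $p+\lambda A\ge\mu$ on $\Omega$. It then gives $\lambda Aa=0$ at each optimal point $a$. Our starting point is the following result of Borwein and Wolkowicz (1981, Theorem 3 and equation (11)).

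**THEOREM 1:** *The program $(P_A)$ has a multiplier $\lambda_0$, and there is a point $\hat y\in P\cap\operatorname{ri}G$.*

We shall modify $\lambda_0$ by means of the observation

$$\lambda\in G^+\ \text{ and }\ \lambda y\le\lambda_0y\text{ on }P\quad\Longrightarrow\quad\lambda\text{ is a multiplier}.\tag{3}$$

The first lemma is the extreme point argument of Dubins (1962), Barvinok (1995) and Pataki (1998).

**LEMMA 1:** *Let $K$ be a closed pointed convex cone in a Euclidean space, let $u\in K$, and let $L$ be a subspace. Suppose that $y=0$, or that $y$ is strictly positive on $K\setminus\{0\}$. Then some $u'$ in a face of $K$ of dimension at most $\dim L$ satisfies $u'-u\in L^\perp$ and $u'y\le uy$.*

**PROOF:** The functional $y$ attains its minimum on $K\cap(u+L^\perp)$. The minimizers form a closed face of this set and contain no line. Hence one of them, $u'$, is an extreme point of $K\cap(u+L^\perp)$.

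Consider the face of $K$ that has $u'$ in its relative interior. If its dimension exceeded $\dim L$, its span would contain a nonzero $w\in L^\perp$. Then $u'\pm\delta w\in K\cap(u+L^\perp)$ for small $\delta>0$, a contradiction. □

**LEMMA 2:** *We have*

$$P\cap(S+E)\subset E.\tag{4}$$

*If $N\subset E^\perp$ is a convex cone with $N^+\subset S+E$, then for each $\nu\in E^\perp$ there is $\nu'\in N$ with $\nu'y\le\nu y$ on $P$.*

**PROOF:** Let $y\in P\cap(S+E)$, and write $y-\hat y=s+e$ with $s\in S$ and $e\in E$. For small $\delta>0$,

$$\hat y+\delta(y-\hat y)=(\hat y+\delta e)+\delta s\in P\cap S\subset G.$$

This proves (4).

The cone $D=\operatorname{cone}(P-\hat y)+E$ is polyhedral, hence closed, and it contains $P$. By (4), $D\cap(S+E)=E$. The convex cone $N+D^+\subset E^\perp$ therefore has polar $N^+\cap D=E$. It is thus dense in $E^\perp$ and, being convex, equals $E^\perp$. Choose $\nu'\in N$ with $\nu-\nu'\in D^+$. □

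For symmetric matrices we use the trace inner product, and $Z\succeq0$ means that $Z$ is positive semidefinite. Each face of the semidefinite cone consists of all $Z\succeq 0$ with range in a given subspace. Consequently, the matrices in a face of dimension at most $k$ have rank at most $\tau(k)$.

We also use the theorem of Helly (1923): if finitely many convex subsets of $R^j$ have empty intersection, then so do at most $j+1$ of them.

## 3. SMALLER MULTIPLIER CONES FOR $(P_A)$

We first decide how far $(S^f)^+$ can be reduced when only $S$ and $S^f$ are known.

**THEOREM 2:** *Let $G$ be a face of the convex cone $S$, let $E=G-G$, and let $\Lambda\subset G^+$ be a convex cone. Every program $(P_A)$ with $S^f=G$ has a multiplier in $\Lambda$ if and only if*

$$\Lambda+E^\perp=G^+\qquad\text{and}\qquad(\Lambda\cap E^\perp)^+\subset S+E.\tag{5}$$

**PROOF:** Assume (5). Write $\lambda_0=\lambda_1+\nu$ with $\lambda_1\in\Lambda$ and $\nu\in E^\perp$. Apply Lemma 2 with $N=\Lambda\cap E^\perp$. By (3), $\lambda_1+\nu'\in\Lambda$ is a multiplier.

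For the converse take $X=R^m$ and $Ax=-x$. First let $\Omega=E$ and $p(x)=\xi x$, where $\xi\in G^+$. Then $F=G$ and $\mu=0$. A multiplier $\lambda\in\Lambda$ satisfies $\xi-\lambda\in E^\perp$. This gives the first condition.

Next let $z\notin S+E$, and choose $\xi\in E^\perp$ with $\xi z=-1$. Put $\Omega=E+R_+z$ and $p(x)=\xi x$. Again $F=G$ and $\mu=0$. A multiplier $\lambda\in\Lambda$ satisfies $(\xi-\lambda)x\ge0$ on $\Omega$, so $\lambda\in E^\perp$ and $\lambda z\le-1$. Hence $z\notin(\Lambda\cap E^\perp)^+$. □

**Remark 1.** For $\Lambda=S^+$, condition (5) says that $S^++E^\perp=G^+$ and that $S+E$ is closed. This case is close to the closedness criteria of Pataki (2007).

For a closed cone there is an explicit choice of $\Lambda$, and it permits a count of dimensions.

**THEOREM 3:** *In $(P_A)$, let $S$ be closed with nonempty interior, and let $\pi$ be the orthogonal projection on $E$. There is a multiplier*

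$$\lambda=\rho+(I-\pi)\sigma,\tag{6}$$

*where $\rho$ lies in a face of $G^+\cap E$ of dimension at most $f$, and $\sigma$ lies in a face of $S^+$ of dimension at most $d-f$.*

**PROOF:** Since $\hat y\in\operatorname{ri}G$, the set $P\cap G$ is a neighbourhood of $\hat y$ in $P\cap E$. Thus $\dim(P\cap E)=f$. The cone $G^+\cap E$ is closed and pointed, and $\hat y$ is strictly positive on its nonzero elements. Apply Lemma 1 to this cone with

$$u=\pi\lambda_0,\qquad y=\hat y,\qquad L=\operatorname{span}((P\cap E)-\hat y).$$

We obtain $\rho$, in a face of dimension at most $f$, with $(\lambda_0-\rho)y\ge0$ on $P\cap E$. Linear programming duality then gives $\nu\in E^\perp$ such that

$$(\rho+\nu)y\le\lambda_0y\quad\text{on }P.$$

Put $N=(I-\pi)S^+$. If $z\in N^+$, then $(I-\pi)z\in S^{++}=S$, so $z\in S+E$. Lemma 2 supplies $\sigma\in S^+$ with $\sigma((I-\pi)y)\le\nu y$ on $P$.

The span of $(I-\pi)P$ has dimension at most $d-f$, because $I-\pi$ vanishes on $P\cap E$. The cone $S^+$ is pointed. By Lemma 1, with this span as $L$ and with $y=0$, we may move $\sigma$ into a face of dimension at most $d-f$ without changing its values on $(I-\pi)P$. Now (3) applies to (6). □

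**COROLLARY 1:** *If $S$ is the semidefinite cone, then $(P_A)$ has a multiplier with at most $\tau(d-f)$ negative eigenvalues and at most $\tau(f)+\tau(d-f)$ positive eigenvalues.*

**PROOF:** In a suitable orthonormal basis, $G$ consists of the positive semidefinite matrices supported on a leading block, and $\pi$ retains that block. Hence $G^+\cap E=G$, and

$$\lambda=(\rho+\sigma)-\pi\sigma$$

is a difference of positive semidefinite matrices. Their ranks are at most $\tau(f)+\tau(d-f)$ and $\tau(d-f)$, respectively. □

Both diagonal blocks of this multiplier are positive semidefinite. The role of the off-diagonal block as the obstruction to $\lambda\succeq0$ is familiar from dual recovery; see Permenter and Parrilo (2018).

**Example 1.** The two bounds are attained together for all $0\le f\le d$. We use the extremal property of unitriangular matrices, cf. de Seguins Pazzis (2012). Put $a=\tau(f)$ and $k=\tau(d-f)$. Minimize $\operatorname{tr}Y+2\operatorname{tr}T$ subject to

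$$Y\oplus\begin{pmatrix}I_k&T\\T^t&0\end{pmatrix}\oplus\operatorname{diag}(z)\oplus\operatorname{diag}(u,-u)\succeq0.$$

Here $Y$ is symmetric of order $a$ and $T$ is upper triangular of order $k$. The vectors $z$ and $u$ have lengths $f-a(a+1)/2$ and $d-f-k(k+1)/2$. The domain is the whole space of these $d$ variables. Feasibility means $Y\succeq0$, $z\ge0$, $T=0$ and $u=0$. So the feasible set has dimension $f$, and $\mu=0$.

Let $\lambda_{ij}$ denote the blocks of a multiplier in the first three groups of coordinates, of sizes $a,k,k$. The Lagrangian is affine and nonnegative, so its linear part vanishes. Thus $\lambda_{11}=I_a$, and $\lambda_{23}$ is lower triangular with unit diagonal. The constant term gives $\operatorname{tr}\lambda_{22}\le0$. Membership in $(S^f)^+$ makes $\lambda$ positive semidefinite on the first two groups, so $\lambda_{22}=0$ and $\lambda_{12}=0$.

Within the first three groups, the Schur complement of $I_a$ is therefore nonsingular of order $2k$, with a zero diagonal block of order $k$. It has $k$ eigenvalues of each sign. Hence $\lambda$ has at least $a+k$ positive and $k$ negative eigenvalues.

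## 4. A HELLY THEOREM AND A MULTIPLIER THEOREM FOR MATRIX CONSTRAINTS

The multiplier in Corollary 1 has small rank, but its membership in $(S^f)^+$ may depend on parts of the constraint outside its range. We now find a small part of the constraint that both carries a multiplier and justifies it.

Let $C$ be a convex set, and let $Z$ map $C$ into the real symmetric matrices of order $n\ge1$. We call $Z$ *concave* if

$$q_v(x)=v^tZ(x)v$$

is concave on $C$ for every $v\in R^n$. No continuity is assumed. Put

$$K_v=\{x\in C:q_v(x)\ge0\},\qquad F_Z=\{x\in C:Z(x)\succeq0\}.$$

**Definition 2:** A subspace $U\subset R^n$ *admits* $x\in C$ if $q_v(x)\ge0$ for all $v\in U$. It *excludes* a subset of $C$ if it admits no point of that subset.

The points admitted by $U$ form a convex set. The next lemma trades $j$ dimensions of $C$ for $j$ dimensions of $U$. Its second case uses the usual step of semidefinite facial reduction, in which a zero diagonal entry forces a zero row.

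**LEMMA 3:** *Let $C\subset R^d$, $d\ge1$, be convex with nonempty interior. Let $Z$ be concave, and suppose that $F_Z$ has empty interior. Then there are an integer $1\le j\le d$, a flat $L\supset F_Z$ of dimension $d-j$, and a proper subspace $H$ of $R^n$ with the following property.*

*If $C_0\subset C$ is convex and a subspace $U'\not\subset H$ excludes $C_0\cap L$, then $C_0$ is excluded by a subspace $U\supset U'$ with $\dim U\le\dim U'+j$.*

**PROOF:** We take $H=\{0\}$ unless another choice is stated.

*Case 1: some sets $K_{v_1},\dots,K_{v_s}$ have no common interior point.*

If some $K_{v_i}$ has empty interior, let $L$ be a hyperplane containing it. Then $j=1$ and $U=U'+Rv_i$ suffice.

Otherwise, separate the product of the interiors from the diagonal of $(R^d)^s$. This gives linear forms $\xi_i$, not all zero, and finite numbers $\beta_i=\inf_{K_{v_i}}\xi_i$ with

$$\sum\xi_i=0,\qquad\sum\beta_i\ge0.$$

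Discard the indices with $\xi_i=0$. Choose a vertex $\theta$ of the nonempty polytope

$$\Big\{\theta\ge0:\ \sum\theta_i=1,\ \sum\theta_i\xi_i=0\Big\}$$

that maximizes $\sum\theta_i\beta_i$. The maximum is nonnegative. Renumber the support of $\theta$ as $0,\dots,j$. The corresponding vectors $(\xi_i,1)$ are linearly independent. Hence $\xi_1,\dots,\xi_j$ are independent, $\xi_0$ lies in their span, and $1\le j\le d$.

Decrease $\beta_0$ until $\sum\theta_i\beta_i=0$. The half-spaces

$$B_i=\{x:\xi_ix\ge\beta_i\}\supset K_{v_i},\qquad i=0,\dots,j,$$

then intersect in the flat $L=\{x:\xi_ix=\beta_i,\ i=1,\dots,j\}$. This flat has dimension $d-j$ and contains $F_Z$.

Given $C_0$ and $U'$, let $D$ be the set of points of $C_0$ admitted by $U'$. It is convex and misses $L$. Under the map $x\mapsto(\xi_1x,\dots,\xi_jx)$, the images of $D,B_0,\dots,B_j$ have empty intersection in $R^j$. By Helly's theorem, so do at most $j+1$ of them. The image of $D$ must be among these, since the $B_i$ meet. Thus $D$ misses the intersection of at most $j$ of the $B_i$. Adjoining the corresponding $v_i$ to $U'$ gives $U$.

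*Case 2: every finite family of sets $K_v$ has a common interior point.*

Call $v$ *null* if $q_v$ vanishes on a nonempty open subset of $R^d$ contained in $C$. For such $v$, concavity gives $q_v\le0$ on $C$, so $q_v=0$ on $K_v$. If $x,y\in K_v$ and $0\le t\le1$, then

$$\Delta=Z(tx+(1-t)y)-tZ(x)-(1-t)Z(y)$$

satisfies $\Delta\succeq0$ and $v^t\Delta v=0$. Hence $\Delta v=0$. It follows that $Z(x)v$ agrees on $K_v$ with a unique affine map $b_v:R^d\to R^n$.

We claim that $b_v\ne0$ for some null $v$. Suppose not. Let $N$ be the span of the null vectors, and choose a basis of $N$ consisting of null vectors. Let $O$ be the interior of the intersection of their sets $K_v$, with $O=\operatorname{int}C$ if $N=\{0\}$. Then $O$ is nonempty, open and convex, and $Z(x)N=\{0\}$ on $O$.

Each $q_v$ is continuous on $O$, and hence so is $Z$. Since $F_Z$ has empty interior, $N^\perp\ne\{0\}$ and no $Z(x)$ with $x\in O$ is positive definite on $N^\perp$. Thus the convex set

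$$\{M:\ M\preceq Z(x)|_{N^\perp}\text{ for some }x\in O\}$$

misses the positive definite cone of $N^\perp$. Separation gives a nonzero positive semidefinite matrix $\sum w_iw_i^t$, with $0\ne w_i\in N^\perp$, such that $\sum q_{w_i}\le0$ on $O$. All the $q_{w_i}$ then vanish on $O\cap\operatorname{int}\bigcap K_{w_i}$, which is nonempty in Case 2. So the $w_i$ are null and belong to $N$. This contradiction proves the claim.

Fix a null $v$ with $b=b_v\ne0$. If a subspace $U$ containing $v$ admits $x$, then $x\in K_v$ and $q_v(x)=0$. Semidefiniteness on $U$ therefore gives

$$u^tb(x)=0\quad\text{for all }u\in U.\tag{7}$$

Let $e$ be the dimension of the space of affine functions $\mathcal B=\{u^tb:u\in R^n\}$. Then $1\le e\le d+1$, and there are three possibilities.

(a) Suppose that $e\le d$. Put $j=e$ and $H=\{u:u^tb\equiv0\}$. The zero set of $b$ contains $F_Z$ by (7), and it is either empty or a flat of dimension $d-j$. Let $L$ be a flat of dimension $d-j$ containing it. Since $U'\not\subset H$, we can adjoin $v$ and at most $j-1$ other vectors to $U'$ so that $\{u^tb:u\in U\}=\mathcal B$. By (7), every point admitted by $U$ lies in $L$. Hence $U$ excludes $C_0$.

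(b) Suppose that $e=d+1$ and $d\ge2$. Choose $w$ with $w^tb\equiv1$. By (7), $\operatorname{span}\{v,w\}$ excludes $C$. Take $j=2$, any flat $L$ of dimension $d-2$, and $U=U'+\operatorname{span}\{v,w\}$.

(c) Suppose that $d=1$ and $e=2$. Choose $x_-<x_0<x_+$ in $K_v$. Choose $w_\pm$ so that $w_\pm^tb$ is negative at $x_0$ and positive at $x_\pm$. On $K_v$ we have

$$q_{v+\delta w_\pm}=2\delta\,w_\pm^tb+\delta^2q_{w_\pm}.$$

For small $\delta>0$, the interval $K_{v+\delta w_\pm}$ thus contains $x_\pm$ but not $x_0$. The two intervals are disjoint, contrary to the assumption of Case 2. So (c) does not occur. □

**THEOREM 4:** *Let $C$ be a convex set of finite dimension at most $d$, and let $Z$ be concave on $C$. If every subspace of $R^n$ of dimension at most $d+1$ admits some point of $C$, then $Z(x)\succeq0$ for some $x\in C$.*

**PROOF:** Suppose that $F_Z=\emptyset$. We prove the following by induction on $d\ge0$. Given finitely many proper subspaces $H_i$ of $R^n$, the set $C$ is excluded by a subspace of dimension at most $d+1$ that lies in no $H_i$.

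If $C$ is empty, take a line lying in no $H_i$. If $C=\{x\}$, the set $\{u:q_u(x)<0\}$ is nonempty and open. It contains a vector outside all the $H_i$, and we take its span.

Otherwise we may assume that $\dim C=d\ge1$, and identify the affine hull of $C$ with $R^d$. Take $j,L,H$ from Lemma 3. By induction, $C\cap L$ is excluded by a subspace $U'$ of dimension at most $d-j+1$ lying neither in $H$ nor in any $H_i$. Lemma 3, with $C_0=C$, extends $U'$ to the required subspace. □

From now on, $S$ is the semidefinite cone of order $n$. Let $V$ be an $n\times k$ matrix with orthonormal columns. The *compression of order $k$* given by $V$ is the program obtained by replacing $g(x)\preceq0$ with $V^tg(x)V\preceq0$. For $k=0$ the constraint is omitted. A compression is a relaxation, so its value is at most $\mu$.

**COROLLARY 2:** *In $(P_g)$, let $S$ be the semidefinite cone, and let $\Omega$ be any convex set of finite dimension $d$. Then some compression of order at most $d+1$ has value $\mu$. This includes the infeasible case $\mu=+\infty$.*

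**PROOF:** Apply Theorem 4 to $Z=-g$ on $C=\{x\in\Omega:p(x)<\mu\}$. □

We now come to the multiplier theorem.

**THEOREM 5:** *In $(P_A)$, let $S$ be the semidefinite cone, and let $\kappa(d,f)$ be given by (1).*

*(i) Some compression of order at most $\kappa(d,f)$, given by a matrix $V$, has value $\mu$.*

*(ii) This compression has a multiplier $\lambda_V$, in the polar of its own minimal cone, with at most $\tau(d-f)$ negative eigenvalues. The matrix $\lambda=V\lambda_VV^t$ is a multiplier for $(P_A)$.*

*(iii) For every $0\le f\le d$, neither $\kappa(d,f)$ nor $\tau(d-f)$ can be lowered.*

**PROOF:** (i) Let $Z$ be the identity map on symmetric matrices, and put

$$C=P,\qquad C_0=\{-Ax:x\in\Omega,\ p(x)<\mu\}.$$

Then $C_0$ is a convex subset of $C\setminus S$. Since $p$ is real valued and convex,

$$y\in C_0,\ y'\in C\quad\Longrightarrow\quad(1-\delta)y+\delta y'\in C_0\ \text{ for small }\delta>0.\tag{8}$$

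It suffices to exclude $C_0$ by a subspace of dimension at most $\kappa(d,f)$. We do this for every convex set $C$ of dimension $d$ such that $C\cap S$ is nonempty of dimension $f$, and for every convex $C_0\subset C\setminus S$ satisfying (8).

First let $f=d$. We may assume that $C_0\ne\emptyset$. Choose $y'\in\operatorname{ri}(C\cap S)$ and let $N=\ker y'$. For $v\in N$, the linear function $y\mapsto v^tyv$ is nonnegative on $C\cap S$ and zero at $y'$. So it vanishes on $C\cap S$. Hence $yv=0$ on $C\cap S$ and on its affine hull, which contains $C$.

We may therefore regard all matrices in $C$ as acting on $N^\perp$. This space is nonzero because $C_0\neq\emptyset$, and $y'$ is positive definite on it. Separating $C_0$ from the positive definite cone of $N^\perp$ gives $0\ne\sigma\succeq0$ with $\operatorname{tr}(\sigma y)\le0$ on $C_0$. Since $\operatorname{tr}(\sigma y')>0$, (8) makes this inequality strict.

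Apply Lemma 1 to the semidefinite cone of $N^\perp$, with $u=\sigma$, the functional $y'$ and the subspace $\operatorname{span}(C-y')$. We obtain $\sigma'\succeq0$ of rank at most $\tau(d)$ such that

$$\operatorname{tr}(\sigma'y)\le\operatorname{tr}(\sigma y)<0\quad\text{on }C_0.$$

The range of $\sigma'$ excludes $C_0$.

Now fix $f$. We show by induction on $d\ge f$ that $C_0$ is excluded by a subspace of dimension at most $d-f+\tau(f)+1$ lying in none of finitely many prescribed proper subspaces. For $d=f$, adjoin one suitable vector to the subspace just found.

For $d>f$, apply Lemma 3 in the affine hull of $C$. Since $L\supset C\cap S$, the set $C\cap L$ has the same intersection with $S$ as $C$ does. Its dimension is at most $d-j$, and the pair $C\cap L$, $C_0\cap L$ satisfies (8). Apply the induction hypothesis to this pair, with $H$ added to the prescribed subspaces. Lemma 3 then adds at most $j$ dimensions. This proves (i).

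(ii) If the order is zero, take $\lambda=0$. Otherwise let $d_V$ and $f_V$ be the two dimensions for the compression. The map $y\mapsto V^tyV$ sends the affine hull of $A(\Omega)$ onto its compressed counterpart, and sends the affine hull of $A(F)$ into its compressed counterpart. Hence $d_V-f_V\le d-f$. Corollary 1 gives a multiplier $\lambda_V$ with at most $\tau(d-f)$ negative eigenvalues.

Let $G_V$ be the minimal cone of the compression. The set $\{y\in S:V^tyV\in G_V\}$ is a face of $S$ containing $-A(F)$. Therefore

$$V^tS^fV\subset G_V,\tag{9}$$

and so $\lambda\in(S^f)^+$. The Lagrangians of $\lambda$ and $\lambda_V$ coincide, and (2) follows from (i).

(iii) See Example 1 above and Example 2 below. □

**Example 2.** We use a chain of the type studied by Sturm (2000). For $c\ge1$, let $W(t,x)$ be the matrix of the form

$$tv_0^2+2v_0\sum_{i=1}^cx_iv_i+\sum_{i=2}^cx_{i-1}v_i^2$$

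on $R^{c+1}$. Successive zero diagonal entries show that $W(t,x)\succeq0$ exactly when $x=0$ and $t\ge0$.

Let $h\in R^{c+1}$ not be a multiple of the unit vector $e_0$, and let $\eta>0$. We claim that

$$W(t,x)+\eta hh^t\succeq0\quad\text{for some }t>0\text{ and some }x\text{ with }x_c=1.\tag{10}$$

Let $j\ge1$ be the least positive index with $h_j\ne0$. Put $x_i=0$ for $i<j$ and $x_i=1$ for $i\ge j$. The form in (10) then involves only $v_0,v_j,\dots,v_c$. At $v_0=0$ it is positive definite in $v_j,\dots,v_c$. Thus (10) holds for large $t$.

Given $f<d$, put $c=d-f$ and $a=\tau(f)$. With $Y$ and $z$ as in Example 1, minimize $\operatorname{tr}Y-x_c$ subject to

$$Y\oplus W(1,x)\oplus\operatorname{diag}(z)\succeq0.$$

The two dimensions are $d$ and $f$, and $\mu=0$.

Consider a subspace of dimension less than $a+c+1=\kappa(d,f)$. Its projection on the first two blocks is orthogonal to some nonzero $(h',h)\in R^a\times R^{c+1}$. Set $z=0$. In each of the following cases, the stated choice makes the first two blocks positive semidefinite on $(h',h)^\perp$ and makes the objective negative.

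- If $h\notin Re_0$, take $\eta>0$ with $\eta|h'|^2<1$, and take $(t,x)$ from (10). Use $Y=(\eta/t)h'h'^t$ and $x/t$.
- If $h\in Re_0$ and $h'\ne0$, use $x=0$ and $Y=-\eta h'h'^t$ with $\eta>0$ small.
- If $h\in Re_0$ and $h'=0$, use $Y=0$ and $x=(0,\dots,0,1)$.

Thus every compression of order less than $\kappa(d,f)$ has value below $\mu$. For $f=d$, omit $W$ and $x$, and use $Y=-h'h'^t$.

Theorem 4 is also sharp, even for affine $Z$. This is clear for $d=0$. For $d\ge1$, take $c=d$, fix $x_d=1$, and regard $t,x_1,\dots,x_{d-1}$ as the variables. The inequality $W\succeq0$ has no solution. By (10), its restriction to $h^\perp$ has a solution whenever $h\notin Re_0$. Its restriction to $e_0^\perp$ is solved by $x=(0,\dots,0,1)$.

## 5. STABILITY AND FARKAS' LEMMA

Let $\mu(\varepsilon)$ be the value of $(P_A)$ with the constraint changed to $Ax-\varepsilon\in-S$. Borwein and Wolkowicz (1981, Theorem 5) bound $\mu(\varepsilon)$ from below for $\varepsilon\in S^f-S$. For matrices, Theorem 5 above gives the same estimate on a set that also contains a subspace whose codimension is bounded independently of $n$.

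**COROLLARY 3:** *Take $V$ and $\lambda$ from Theorem 5, and let $S_V$ be the semidefinite cone of the compression. Then*

$$\mu(\varepsilon)\ge\mu-\operatorname{tr}(\lambda\varepsilon)\quad\text{whenever }V^t\varepsilon V\in G_V-S_V.$$

*These perturbations include $S^f-S$ and a subspace of codimension at most $(d+1)(d+2)/2$.*

**PROOF:** Write $V^t\varepsilon V=u-s$ with $u\in G_V$ and $s\in S_V$. Let $x$ be feasible for the perturbed program, and put $y=-V^t(Ax)V$. Then $s'=y+u-s$ belongs to $S_V$. Applying (4) to the compression gives $y\in G_V-G_V$. Hence $s+s'\in G_V$, and so $s'\in G_V$. It follows that $\operatorname{tr}(\lambda_Vs')\ge0$, and therefore

$$\mu\le p(x)+\operatorname{tr}(\lambda\,Ax)\le p(x)+\operatorname{tr}(\lambda\varepsilon).$$

The last assertion follows from (9) and from considering the subspace $\{\varepsilon:V^t\varepsilon V=0\}$. □

We end with a matrix form of Farkas' lemma. It sharpens Borwein and Wolkowicz (1981, Theorem 6) for the semidefinite cone.

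**THEOREM 6:** *Let $A$ be a linear map from $R^d$ to the real symmetric matrices of order $n$, with adjoint $A^*$. Let $\phi\in R^d$, and let $S^f$ be the minimal cone for the constraint $Ax\succeq0$. The following are equivalent.*

*(i) $Ax\succeq0$ implies $\phi x\ge0$.*

*(ii) For some $V$ with at most $d$ columns, $V^t(Ax)V\succeq0$ implies $\phi x\ge0$.*

*(iii) $A^*\lambda=\phi$ for some $\lambda\in(S^f)^+$ with at most $\tau(d)$ negative eigenvalues.*

*For $d\ge2$, the number $d$ in (ii) cannot be lowered.*

**PROOF:** Each of (ii) and (iii) clearly implies (i). Assume (i). We may suppose that $\phi\ne0$. Theorem 4, applied to $Z=A$ on the hyperplane $\phi x=-1$, gives a subspace of dimension at most $d$ that excludes this hyperplane. Homogeneity then gives (ii).

Next apply Corollary 1 to the program $0=\inf\{\phi x:-Ax\in-S\}$. Its Lagrangian $(\phi-A^*\lambda)x$ is nonnegative on $R^d$, which gives (iii).

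For sharpness, take the linear map $(t,x)\mapsto W(t,x)$ of Example 2 with $c=d-1$, and the functional $-x_c$. Then (i) holds, while every hyperplane of $R^d$ admits a point with $x_c=1$. □
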